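Claude

*Autonomous unpublished manuscript*

UDC 517.977.8

# On the extension of the class of positional strategies on an infinite interval

We study the Vietoris closure of the family of bundles generated by positional (memoryless) strategies in a conflict-controlled system with standard regularity assumptions. Every bundle with a strengthened stability property, which we call coherence, contains an element of this closure. If the opponent can merge nearby motions, then every element of the closure is coherent; this determines the positional maximin of every continuous functional of the trajectory. If the Hamiltonian is convex in the adjoint variable, memory improves the maximin of no such functional. For two classes of systems with a stronger opponent, convexity is also necessary for this to hold from all initial positions. For linear systems with separated dynamics, convex control sets with interior and a nontrivial opponent, memory is useful exactly when the player's controllability subspace is one-dimensional.

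*Keywords*: extension of a game problem, positional strategy, strategy with memory, stable bridge, Vietoris topology.

**Introduction.**

In the theory of N. N. Krasovskii and A. I. Subbotin [2], a feedback strategy is judged by the bundle of its constructive motions. When the payoff depends on the whole trajectory, the strategy is normally allowed to remember the past. This is so in the classical treatment [2, 3], in later work on full-memory strategies [4], and in the theory of path-dependent Hamilton–Jacobi equations [5]. The results known to me that dispense with memory rely on a special structure of the payoff, as with terminal payoffs and positional functionals [6].

D. V. Khlopin [1] extends a game by closing the player's family of bundles in the Vietoris topology. One closure then serves all continuous payoffs. He identifies it for program controls. For positional strategies, which appear in the last paragraph of [1], no extension is constructed. We ask: *which bundles can be approached by positional strategies, and for which systems does memory give no advantage for any continuous payoff?*

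A bundle is stable if each of its motions has, inside the bundle, the continuations on which the opponent can insist. We call it coherent if finitely many motions that meet always have a common continuation of this kind. Every coherent bundle contains an element of the positional extension (Theorem 1). If the opponent can merge nearby motions, every element of the extension is coherent (Theorem 2). These theorems give necessary and sufficient conditions for memory to be superfluous in two classes of systems with a stronger opponent (Theorem 3) and in a class of linear systems with separated dynamics (Theorem 4).

The main tool is a single feedback that approximately preserves finitely many stable bridges, provided that their intersections are stable. Universal strategies [7, 8] do this for the level sets of one value function, which are nested; our bridges need not be. We use the extremal shift of [2] and a priority rule that goes back to the patchy feedbacks of Ancona and Bressan [10]. The idea of writing information into small changes of the state, used in Theorem 4, is also old; see Bismut [11].

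**Definitions and notation.**

Let $\mathbf T=[0,\infty)$, and let $\mathbf X$ be a finite-dimensional Euclidean space. Consider the system
$$\dot x=f(t,x,u,v),\qquad x(0)=x_0,\qquad u\in P,\ v\in Q.\tag{1}$$
The *player* chooses $v$ and the *opponent* chooses $u$. Throughout, $P$ and $Q$ are finite-dimensional compact sets. The map $f$ is continuous and Lipschitz in $x$ on compact sets, and $|f|/(1+|x|)$ is bounded on bounded time intervals. The Isaacs condition is not assumed. Everything below applies equally to any other initial time. Put
$$H(t,x,s)=\min_{v\in Q}\max_{u\in P}\langle s,f(t,x,u,v)\rangle .$$

Fix a metric $\varrho$ for the compact-open topology of $C(\mathbf T,\mathbf X)$. The solutions of $\dot x\in\operatorname{co}f(t,x,P,Q)$, $x(0)=x_0$, form a compact set $\mathbf K$. A *bundle* is a nonempty compact subset of $\mathbf K$. With the Vietoris topology, the bundles form a compact metrizable space.

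A *strategy with memory* is an arbitrary map $\sigma:(t,x|_{[0,t]})\mapsto v\in Q$. It is *positional* if it depends only on $(t,x(t))$. Given nodes $0=\tau_0<\tau_1<\dots\to\infty$, an initial point and a measurable $u(\cdot)$, the corresponding *polygon* of $\sigma$ solves
$$\dot x=f\bigl(t,x,u(t),\sigma(\tau_i,x|_{[0,\tau_i]})\bigr),\qquad t\in[\tau_i,\tau_{i+1}].$$
It is a *$\delta$-polygon* if its steps and $|x(0)-x_0|$ are at most $\delta$. A polygon can be *cut* at any time: we declare that time a node and choose a new continuation. The limits of $\delta_k$-polygons with $\delta_k\to0$ are the constructive motions of $\sigma$. They form a bundle $\Phi(\sigma)$ [2].

Whenever a horizon $n$ is fixed, take a ball containing, on $[0,n+1]$, all curves of $\mathbf K$ and all $1$-polygons. On this region, let $F\ge1$ bound $|f|$ and let $L$ be a Lipschitz constant in $x$. Let $\omega(h)$ be the largest change of $f$ when $t$ changes by at most $h$ and $x$ by at most $Fh$. Then $\omega(h)\to0$ as $h\to0$.

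**The game problem.**

Let $\mathbf V$ and $\mathbf V^{\rm mem}$ be the families of bundles $\Phi(\sigma)$ of positional strategies and of strategies with memory. Let $\widetilde{\mathbf V}$ be the closure of $\mathbf V$. For a continuous $c:C(\mathbf T,\mathbf X)\to\mathbb R$ put
$$W(c)=\sup_{\Phi\in\mathbf V}\min_{x\in\Phi}c(x),\qquad W^{\rm mem}(c)=\sup_{\Phi\in\mathbf V^{\rm mem}}\min_{x\in\Phi}c(x).$$
Clearly $W\le W^{\rm mem}$. Since $\min_\Phi c$ is continuous in $\Phi$, we have, as in [1, Theorem 1],
$$W(c)=\max_{\Phi\in\widetilde{\mathbf V}}\min_{x\in\Phi}c(x).\tag{2}$$
We say that *memory is superfluous* if $W(c)=W^{\rm mem}(c)$ for all continuous $c$.

**Lemma 1.** *Memory is superfluous if and only if every $\Phi\in\mathbf V^{\rm mem}$ contains an element of $\widetilde{\mathbf V}$.*

*Proof.* Sufficiency follows from (2). For necessity take $c=-\varrho(\cdot,\Phi)$. Then $W(c)=W^{\rm mem}(c)=0$, so a maximizer in (2) is contained in $\Phi$. $\square$

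**Stable and coherent bundles.**

For $s\in\mathbf X$ consider the inequality
$$\langle s,\dot y(t)\rangle\ge H(t,y(t),s).\tag{3}$$
A bundle $\Phi$ is *coherent* if, for all $m\ge1$, $\tau\in\mathbf T$, $s\in\mathbf X$ and $x_1,\dots,x_m\in\Phi$ with $x_1(\tau)=\dots=x_m(\tau)$, there are $y_1,\dots,y_m\in\Phi$ such that:

- $y_i=x_i$ on $[0,\tau]$ for every $i$;
- on $[\tau,\infty)$ all the $y_i$ coincide and satisfy (3) almost everywhere.

The bundle is *stable* if this holds for $m=1$. This is the usual stability, written with the characteristic inequality of [12].

The opponent *responds to $s$* if at each node he maximizes $\langle s,f\rangle$ against the player's current control and holds his choice until the next node. The maximum is at least $H$. Suppose he does so along convergent polygons with vanishing steps, on intervals converging to $J$. Integration and passage to the limit then give (3) almost everywhere on $J$.

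**Lemma 2.** *Let $\Phi(\sigma_k)\to\Phi$. There are $\delta_k\to0$ with the following properties. Every sequence of $\delta_k$-polygons of $\sigma_k$ is precompact and has its limit points in $\Phi$. Every $x\in\Phi$ is the limit of such a sequence. Moreover, $\Phi$ is stable.*

*Proof.* All $1$-polygons lie in a compact set, by the Arzelà–Ascoli theorem. Hence, for some $\delta_k\le1/k$, every $\delta_k$-polygon of $\sigma_k$ is within $1/k$ of $\Phi(\sigma_k)$. Conversely, every element of $\Phi(\sigma_k)$ is within $1/k$ of such a polygon. This gives the first two assertions. For stability, approximate $x\in\Phi$ by these polygons, cut them at $\tau$, let the opponent respond to $s$, and take a limit point. $\square$

In particular, all elements of $\widetilde{\mathbf V}$ and of $\mathbf V^{\rm mem}$ are stable.

**A common strategy for a family of bridges.**

Fix $0\le a<b\le n$. A compact, possibly empty, set $E\subset[a,b]\times\mathbf X$ is a *bridge* if for all $(\tau,w)\in E$ and $s\in\mathbf X$ there is $y\in\mathbf K$ with $y(\tau)=w$ which, on $[\tau,b]$, satisfies (3) and has its graph in $E$.

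For compact sets $E_1,\dots,E_m\subset[a,b]\times\mathbf X$ and nonempty $I\subset\{1,\dots,m\}$ put
$$E_I=\bigcap_{i\in I}E_i,\qquad d_I(t,x)=\min_{(\tau,w)\in E_I}\bigl(|x-w|+F|t-\tau|\bigr),$$
with $d_I=+\infty$ if $E_I$ is empty. Write $d_i$ for $d_{\{i\}}$.

If $E_I$ is a nonempty bridge, the minimum is attained at some $\tau\ge t$. Indeed, an earlier point can be continued inside $E_I$ up to time $t$ with speed at most $F$. In particular, $d_I(b,x)$ is the distance from $x$ to the section of $E_I$ at time $b$.

**Lemma 3.** *Suppose that all the $E_I$ are bridges, and let $\varepsilon>0$. There are $\delta\in(0,\varepsilon)$ and $\sigma^*:[a,b)\times\mathbf X\to Q$ such that, for every positional strategy $\sigma$ extending $\sigma^*$, all $x\in\Phi(\sigma)$, all $i$ and all $a\le t<t'\le b$,*
$$d_i(t,x(t))<\delta\quad\Longrightarrow\quad d_i(t',x(t'))<\varepsilon .$$

*Proof.* To *aim at $E_I$* from $(t,x)$ means to take a minimizing point $(\tau,w)$ with $\tau\ge t$, to put $s=x-w$, and to use a control $v$ attaining the minimum in $H(t,x,s)$.

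*One step.* Put $\lambda=L+1$ and fix $r>0$. Suppose a $1$-polygon aims at $E_I$ on a step $[t,t+h]\subset[a,b]$. We claim that, for $h$ below a threshold depending only on $r,F,\omega$, and for all $r'\ge r$,
$$d_I(t,x(t))<r'\quad\Longrightarrow\quad d_I(t+h,x(t+h))<r'e^{\lambda h}.\tag{4}$$

If $\tau\ge t+h$, the same point $(\tau,w)$ shows that $d_I$ does not increase. Otherwise continue $(\tau,w)$ inside $E_I$ by a curve $y$ satisfying (3). Almost everywhere on $[\tau,t+h]$,
$$\langle s,\dot x\rangle\le H(t,x(t),s)+|s|\omega(h),\qquad \langle s,\dot y\rangle\ge H(t,x(t),s)-L|s|^2-|s|\omega(h).$$
Therefore $q=s+\int_\tau^{t+h}(\dot x-\dot y)$ satisfies
$$|q|^2\le(1+2Lh)|s|^2+4h|s|\omega(h)+4F^2h^2.\tag{5}$$
Also,
$$d_I(t+h,x(t+h))\le|x(t+h)-y(t+h)|\le|q|+F(\tau-t).$$
If $|s|\ge r/2$, then (5) gives $|q|\le e^{\lambda h}|s|$ for small $h$. The last bound is then at most $e^{\lambda h}d_I(t,x(t))$. If $|s|<r/2$, it is at most $|s|+3Fh$, which is less than $r$ for small $h$. This proves (4).

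*The radii.* Put $\Lambda=e^{\lambda(b-a)}$. Choose successively $r_m>r_{m-1}>\dots>r_1>0$ so that $\Lambda r_m<\varepsilon$ and, at every position, for all $I,J$ and $k<m$,
$$d_I\le\Lambda r_k,\quad d_J\le\Lambda r_k\quad\Longrightarrow\quad d_{I\cup J}<r_{k+1}.\tag{6}$$
This is possible because a point sufficiently close to two compact sets is close to their intersection. If the sets are disjoint, the premise fails for small $r_k$.

*The strategy.* Call $I$ *active* at $(t,x)$ if $d_I(t,x)<r_{|I|}e^{\lambda(t-a)}$. The union of two active sets is active. This is clear if one contains the other. Otherwise apply (6) with $k=\max(|I|,|J|)<|I\cup J|$.

Thus, if there are active sets, there is a largest one, $I(t,x)$. Let $\sigma^*$ aim at $E_{I(t,x)}$, and define it arbitrarily where no set is active. By (4) with $r=r_1$, the largest active set at a node of a sufficiently fine polygon remains active at the next node in $[a,b]$. So the largest active set can only grow.

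Take $\delta=r_1$ and suppose that $d_i(t,x(t))<\delta$. For polygons converging to $x$, the set $\{i\}$ is eventually active at the first node after $t$. At every later node in $[a,b]$, the largest active set $I$ contains $i$, and hence $d_i\le d_I<\Lambda r_m$. In the limit, $d_i(t',x(t'))\le\Lambda r_m<\varepsilon$. $\square$

**Characterization of $\widetilde{\mathbf V}$.**

**Theorem 1.** *For any system (1), every coherent bundle contains an element of $\widetilde{\mathbf V}$.*

*Proof.* Let $\Phi$ be coherent, and fix $n$ and $\varepsilon>0$. Choose $N$ with $Fn/N\le\varepsilon$ and put $t_k=kn/N$. For each $k<N$, cover $\Phi$ by finitely many sets
$$\Gamma_{k,i}=\Bigl\{y\in\Phi:\max_{[0,t_k]}|y-g_{k,i}|\le\varepsilon/N\Bigr\},\qquad g_{k,i}\in\Phi .$$
Define compact sets
$$E_{k,i}=\{(t,y(t)):t\in[t_k,t_{k+1}],\ y\in\Gamma_{k,i}\}.$$

For fixed $k$, all intersections of these sets are bridges. Indeed, if $(\tau,w)\in E_{k,i}$ for all $i\in I$, choose $x_i\in\Gamma_{k,i}$ passing through $(\tau,w)$ and apply coherence. The resulting $y_i$ agrees with $x_i$ on $[0,t_k]$, so it also lies in $\Gamma_{k,i}$. The common continuation therefore stays in every $E_{k,i}$ with $i\in I$.

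Put $\varepsilon_N=\varepsilon$. For $k=N-1,\dots,0$, apply Lemma 3 on $[t_k,t_{k+1}]$ with accuracy $\varepsilon_{k+1}$, and let $\varepsilon_k$ be the resulting $\delta$. Join the maps so obtained into a positional strategy $\sigma$, arbitrary from time $n$ on.

Let $x\in\Phi(\sigma)$. We find $z_0,\dots,z_N\in\Phi$ with $|x(t_k)-z_k(t_k)|<\varepsilon_k$. Any $z_0$ will do. Given $z_k$, choose $i$ with $z_k\in\Gamma_{k,i}$. Lemma 3 provides a suitable $z_{k+1}$ in the same set $\Gamma_{k,i}$. Consequently $|z_{k+1}-z_k|\le2\varepsilon/N$ on $[0,t_k]$.

It follows that $|x(t_k)-z_N(t_k)|\le3\varepsilon$ for all $k$, and so $|x-z_N|\le5\varepsilon$ on $[0,n]$. Now take $\varepsilon=1/n$ and let $n\to\infty$. Every limit point of the bundles constructed belongs to $\widetilde{\mathbf V}$ and is contained in $\Phi$. $\square$

The converse needs an opponent who can erase small differences between positions. We use the following *merging condition*.

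**(M)** For every compact $\Omega\subset\mathbf T\times\mathbf X$ and every $\varepsilon>0$ there is $\eta>0$ with the following property. Let $(t,x'),(t,x'')\in\Omega$ and $|x'-x''|\le\eta$. Then, for every positional $\sigma$ and every $h>0$, some two polygons of $\sigma$ issuing from these positions, with common nodes and steps at most $h$, meet at a node $t'\le t+\varepsilon$.

It holds in two explicit classes of systems.

**(S1)** $H(t,x,s)+H(t,x,-s)>0$ for all $(t,x)$ and all $s\ne0$.

**(S2)** $f=Ax+B(u+v)$, where the pair $(A,B)$ is controllable, $B$ is injective, $P$ and $Q$ are convex, and $Q-Q\subset\operatorname{int}(P-P)$.

Here $P-P=\{p-p':p,p'\in P\}$, and similarly for $Q$.

**Lemma 4.** *Each of (S1) and (S2) implies (M).*

*Proof.* Under (S1) we use Petrov's argument [13]. There is $\gamma>0$ such that $H(t,x,e)+H(t,x,-e)\ge3\gamma$ on $\Omega$ for all $|e|=1$. Thus, for any $e$ of norm one and any $v',v''$, there are $u',u''$ with
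$$\langle e,f(t,x',u',v')-f(t,x',u'',v'')\rangle\le-3\gamma .$$
We may decrease $\varepsilon$. For small $\varepsilon$ and $\eta\le\gamma\varepsilon$, this inequality holds with $-2\gamma$ when its two terms are evaluated along trajectories from $(t,x')$ and $(t,x'')$ at any time in $[t,t+\varepsilon]$. Let $F_1\ge\gamma$ bound their speeds.

Fix nodes with step $h$, and let $p\neq0$ be the current difference of the two polygons. Apply the controls $u',u''$ that correspond to $e=p/|p|$ and to the current $v',v''$. Hold them for time $\gamma|p|/(2F_1^2)$, or until the next node if that comes first. After a holding time $\theta$, the squared difference is at most
$$|p|^2-4\gamma|p|\theta+4F_1^2\theta^2\le(|p|-\gamma\theta)^2.$$
Repeat this operation. The total time is at most $\eta/\gamma\le\varepsilon$, and only finitely many holding periods are shortened by nodes. Hence the difference either vanishes after finitely many periods or tends to zero as the switching times accumulate. Declare the meeting time a node.

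Under (S2), choose $\gamma>0$ so that the closed $\gamma$-neighbourhood of $Q-Q$ lies in $P-P$. By controllability, every sufficiently small initial value of $\dot p=Ap+Bw$ can be steered to zero in time $\varepsilon$ with $|w|\le\gamma$. Partition $[t,t+\varepsilon]$ with steps at most $h$. On each step choose measurable $u',u''$ with values in $P$ and $u'-u''=w-v'+v''$. $\square$

**Theorem 2.** *Under (M), every element of $\widetilde{\mathbf V}$ is coherent.*

*Proof.* Let $\Phi(\sigma_k)\to\Phi$ with $\sigma_k$ positional, and let $x_1,\dots,x_m\in\Phi$ meet at time $\tau$. Approximate them by the $\delta_k$-polygons of Lemma 2 and cut these at $\tau$. The diameter of the set of $m$ endpoints tends to zero.

By (M), the first two polygons can be merged in time $o(1)$. Continue the others meanwhile with the same nodes and any $u$. The diameter remains $o(1)$. Since $\sigma_k$ is positional, polygons that have met at a node can be continued identically. After $m-1$ such rounds, all the polygons meet at a node whose time tends to $\tau$.

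From there let the opponent respond to $s$. Along a subsequence, Lemma 2 gives the required $y_1,\dots,y_m\in\Phi$. $\square$

Theorems 1 and 2 and formula (2) give the following description.

**Corollary 1.** *Under (M), the inclusion-minimal elements of $\widetilde{\mathbf V}$ are exactly the minimal coherent bundles. For every continuous $c$,*
$$W(c)=\max_{\Phi\text{ coherent}}\ \min_{x\in\Phi}c(x).$$

**A criterion for memory to be superfluous.**

**Theorem 3.** (a) *Let $H(t,x,\cdot)$ be convex for all $(t,x)$, and let $R(t,x)$ be the convex compact set with this support function. Let $\Phi_R$ be the set of solutions of $\dot x\in R(t,x)$, $x(0)=x_0$. Then $\Phi_R$ is the least element of $\widetilde{\mathbf V}$, and for every continuous $c$,*
$$W(c)=W^{\rm mem}(c)=\min_{x\in\Phi_R}c(x).$$

(b) *If (S1) or (S2) holds and $H(0,x_0,\cdot)$ is not convex, then memory is not superfluous.*

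*Thus, under (S1) or (S2), memory is superfluous from every initial position if and only if $H$ is convex in $s$.*

*Proof.* (a) The map $R$ is continuous and $R(t,x)\subset\operatorname{co}f(t,x,P,Q)$, so $\Phi_R$ is a bundle. For each $s$, the map
$$(t,x)\mapsto\{w\in R(t,x):\langle s,w\rangle=H(t,x,s)\}$$
is upper semicontinuous, has nonempty convex compact values, and has at most linear growth. The corresponding inclusion therefore has a global solution from every position. That solution can be appended to every curve of $\Phi_R$ arriving at the position. Hence $\Phi_R$ is coherent.

Next, every stable bundle $\Phi$ contains $\Phi_R$. Fix $x\in\Phi_R$, a horizon $n$ and a small step $h$. Construct $y\in\Phi$ by applying stability successively at the times $jh\le n$, with $s_j=x(jh)-y(jh)$. Since $\langle s_j,\dot x(t)\rangle\le H(t,x(t),s_j)$, the computation leading to (5), with $\tau=t=jh$, gives
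$$|s_{j+1}|^2\le(1+2Lh)|s_j|^2+o(h)$$
uniformly in $j$. As $s_0=0$, these curves converge to $x$ on $[0,n]$ when $h\to0$. Since $n$ is arbitrary and $\Phi$ is closed, $x\in\Phi$.

By Lemma 2, all elements of $\widetilde{\mathbf V}$ and $\mathbf V^{\rm mem}$ contain $\Phi_R$. By Theorem 1, some element of $\widetilde{\mathbf V}$ is contained in $\Phi_R$, and so equals it. Assertion (a) follows.

(b) Write $H_0=H(0,x_0,\cdot)$. This function is positively homogeneous and not convex, so $H_0(s_1+s_2)>H_0(s_1)+H_0(s_2)$ for some $s_1,s_2$. Let $v_j$ attain the minimum in $H_0(s_j)$. There is also a vector $e$ with $H_0(e)+H_0(-e)>0$; under (S2), any $e$ with $B^{\top}e\ne0$ will do.

By continuity, there are numbers $\beta_0,\beta_1,\beta_2$ and $\theta>0$ such that, along all curves of $\mathbf K$ on $[0,\theta]$,
$$\begin{gathered}
\max_{u\in P}\langle s_j,f(t,x,u,v_j)\rangle<\beta_j\quad(j=1,2),\qquad H(t,x,s_1+s_2)>\beta_1+\beta_2,\\
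-H(t,x,-e)<\beta_0<H(t,x,e).
\end{gathered}\tag{7}$$
Using (M), choose $\tau\in(0,\theta/3)$ so small that any two polygons of a positional strategy, issuing from $x_0$ and cut at $\tau$, can be merged by time $2\theta/3$ with arbitrarily short steps.

Define a strategy with memory $\hat\sigma$, arbitrary before $\tau$. From $\tau$ on, it uses $v_1$ if $\langle e,x(\tau)-x_0\rangle>\beta_0\tau$, and $v_2$ otherwise. Suppose that some $\Psi\in\widetilde{\mathbf V}$ is contained in $\Phi(\hat\sigma)$, and take $\sigma_k,\delta_k$ for $\Psi$ as in Lemma 2.

Build two $\delta_k$-polygons of $\sigma_k$ from $x_0$. On $[0,\tau]$ the opponent responds to $e$ in the first and to $-e$ in the second. He then merges them and responds to $s_1+s_2$. In the limit we obtain $y_1,y_2\in\Psi$ with
$$\langle e,y_1(\tau)-x_0\rangle>\beta_0\tau>\langle e,y_2(\tau)-x_0\rangle .\tag{8}$$
On $[2\theta/3,\theta]$ they coincide and satisfy $\langle s_1+s_2,\dot y_1\rangle>\beta_1+\beta_2$.

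But $y_j\in\Phi(\hat\sigma)$ and the inequalities (8) are strict. So $y_j$ is a limit of polygons using $v_j$ at all nodes after $\tau$. By (7), $\langle s_j,\dot y_j\rangle\le\beta_j$ on $[\tau,\theta]$. Adding these two inequalities gives a contradiction. It remains to apply Lemma 1. $\square$

Under (S2), $H$ is the sum of $\langle s,Ax\rangle$ and the difference of the support functions of $P$ and $-Q$ at $B^\top s$. Since $B^\top$ is onto, we obtain a geometric criterion.

**Corollary 2.** *Under (S2), for any given $x_0$, memory is superfluous if and only if $P=R_0+(-Q)$ for some convex compact set $R_0$.*

**Example 1.** Consider $\dot x=u+v$ or $\ddot x=u+v$ in the plane, with $P$ the unit disc. If $Q$ is a smaller disc, memory is superfluous. If $Q$ is a nondegenerate segment of length less than $2$, it is not, because a disc has no segment as a summand.

**Example 2.** Let $\dot x=u+v$ on the line, with $|u|\le2$, $|v|\le1$ and $x_0=0$. Here $H=|s|$, so $\Phi_R$ consists of the $1$-Lipschitz functions starting at zero. By Theorem 3, for all $n$ and $\varepsilon>0$ some positional strategy guarantees
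$$|x(t)-x(t')|\le|t-t'|+\varepsilon\qquad\text{for all }t,t'\in[0,n].$$

No positional $\sigma$ has $\Phi(\sigma)\subset\Phi_R$. Indeed, one of the sets $\{\sigma\ge0\}$ and $\{\sigma\le0\}$ is dense in some open disc $O\subset\{(t,x):|x|<t\}$. By symmetry, suppose it is the first. The opponent can impose any velocity in $[-1,1]$, so he can place a node at a fixed point $(t_*,x_*)\in O$ where $\sigma\ge0$.

At a node with $\sigma\ge0$ he can impose any velocity in $(3/2,2)$. With step lengths in $(h/2,h)$, the possible next positions form an open set. Inside $O$ he can therefore choose the next node with $\sigma\ge0$ again. Let him do this for a small fixed time $\kappa$ and then impose velocity $1$. As $h\to0$, we obtain $x\in\Phi(\sigma)$ with
$$x(t)-x(t_*)\ge t-t_*+\kappa/2\qquad(t\ge t_*+\kappa).$$

Thus $\mathbf V$ is not cofinal in $(\widetilde{\mathbf V},\supseteq)$, and [1, Corollary 2] does not apply. The effect is akin to the absence of universal optimal strategies found by Subbotina [9].

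Now declare capture at time $t$ if $|x(t)-x(t')|\ge t-t'+e^{-t}$ for some $t'\le t$. Positional strategies postpone capture arbitrarily long, even with $e^{-t}/2$ in place of $e^{-t}$, but none avoids it forever. So the equivalence of robustness and exactness, noted in [1] for positional strategies, does not extend to history-dependent targets.

**Illustration: separated dynamics.**

Let $x=(y,z)$, and consider the system with constant matrices
$$\dot y=Ay+Bu,\qquad \dot z=Cz+Dv.\tag{9}$$
Let $Z$ be the controllability subspace of $(C,D)$, spanned by the ranges of $D,CD,C^2D,\dots$

**Theorem 4.** *In (9), let $B\ne0$, and let $P$ and $Q$ be convex with nonempty interiors. For any given $x_0$, memory is superfluous if and only if $\dim Z\ne1$.*

*Proof.* If $\dim Z=0$, all strategies have the same bundle.

*The case $\dim Z\ge2$.* Fix a strategy with memory $\sigma$, a horizon $n$ and $\varepsilon\in(0,1)$. We construct a coherent bundle whose curves lie within $5\varepsilon$ of $\Phi(\sigma)$ on $[0,n]$. Theorem 1 and compactness of $\widetilde{\mathbf V}$ then give an element of $\widetilde{\mathbf V}$ inside $\Phi(\sigma)$, as Lemma 1 requires.

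Choose $h=n/N$ so that $Fh\le\varepsilon$ and all $h$-polygons of $\sigma$ lie within $\varepsilon$ of $\Phi(\sigma)$ on $[0,n]$. Put $t_j=jh$. For a small $\eta>0$, take a finite set $\mathcal U$ of opponent's controls on $[0,h]$ whose vectors $\int_0^he^{(h-r)A}Bu(r)\,dr$ form an $\eta$-net in the set of all such vectors.

A word $\alpha\in\mathcal U^j$ determines a polygon $(\hat y_\alpha,\hat z_\alpha)$ of $\sigma$ on $[0,t_j]$, starting at $x_0$, with nodes $t_i$. It also determines the control $v_\alpha$ that $\sigma$ prescribes at $t_j$.

Say that $\alpha\in\mathcal U^N$, with prefixes $\alpha_j$ of length $j$, *codes* an opponent's trajectory $y$ if each $\alpha_j$, $j\ge1$, minimizes $|y(t_j)-\hat y_{\alpha'}(t_j)|$ among the one-letter extensions $\alpha'$ of $\alpha_{j-1}$. These minimal errors satisfy $\xi_j\le e^{h\|A\|}\xi_{j-1}+\eta$, with $\xi_0=0$. For small $\eta$ they are at most $\varepsilon$, and then $|y-\hat y_\alpha|\le3\varepsilon$ on $[0,n]$.

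By induction on $j<N$, we attach to each word $\alpha$ of length $j$ a smooth arc $z_\alpha$ of the second subsystem on $[t_j,t_{j+1}]$. It starts where the arc of the parent word ends, or at the initial point if $j=0$. Its control is uniformly $\eta$-close to $v_\alpha$, and
$$z_\alpha(t)\ne z_{\alpha'}(t)\quad\text{for distinct }\alpha,\alpha'\in\mathcal U^j\text{ and }t\in(t_j,t_{j+1}].\tag{10}$$

To achieve this, use at time $t_j+\theta$ the control $\bar v+D^\top e^{-\theta C^\top}\psi$, where $\bar v\in\operatorname{int}Q$ is close to $v_\alpha$ and $\psi\in Z$ is small. The parameter $\psi$ shifts the state by $e^{\theta C}G(\theta)\psi$, where
$$G(\theta)=\int_0^\theta e^{-rC}DD^\top e^{-rC^\top}dr .$$
For every $\theta>0$, this Gramian is invertible on $Z$. Hence the values of $\psi$ for which the arc meets a given smooth arc at some time in $(t_j,t_{j+1}]$ lie on a smooth curve in $Z$, parametrized by $\theta$. This curve has measure zero in $Z$, since $\dim Z\ge2$. Choosing the arcs one after another gives (10).

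Let $\Psi$ consist of all pairs $(y,z)$ in which $y$ is an opponent's trajectory and $z$ follows $z_{\alpha_0},\dots,z_{\alpha_{N-1}}$ for some code $\alpha$ of $y$. After time $n$, let $z$ use one fixed constant control. Coding is a closed condition, so $\Psi$ is a bundle. For small $\eta$ we have $|z-\hat z_\alpha|\le\varepsilon$ on $[0,n]$, which gives the required approximation.

It remains to check coherence. Let several curves of $\Psi$ meet at $\tau$, and let $s=(s_y,s_z)$. Continue their $y$-components by one constant control maximizing $\langle s_y,Bu\rangle$. If $\tau\in(t_j,t_{j+1}]$, then by (10) their codes share the prefix $\alpha_j$. The remaining letters are chosen from this prefix and the common values $y(t_{j+1}),\dots,y(t_N)$, so they can be chosen identically. For $\tau=0$ choose one code for all the curves, and for $\tau>n$ keep the codes unchanged. The common continuation satisfies (3), because $u$ is maximizing and $\langle s_z,Dv\rangle\ge\min_Q\langle s_z,D\,\cdot\,\rangle$ for every $v\in Q$.

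*The case $\dim Z=1$.* Write $Z=\mathbb Rg$, $Cg=\mu g$ and $Dv=\ell(v)g$. Choose $v_\pm\in Q$ with $\Delta=\ell(v_+)-\ell(v_-)>0$. Two $z$-trajectories from the same point, with controls $v_1,v_2$, differ by $\zeta g$, where
$$\dot\zeta=\mu\zeta+\ell(v_1)-\ell(v_2).$$

The opponent has two distinct trajectories $y_1,y_2$ that coincide from time $1$ on. To obtain them, take $\bar u\in\operatorname{int}P$, a vector $b$ with $Bb\ne0$, and a small nonzero polynomial $\varphi$ with $\int_0^1e^{-tA}Bb\,\varphi(t)\,dt=0$. Use the controls $\bar u\pm\varphi(t)b$ on $[0,1]$ and $\bar u$ afterwards.

Let $\hat\sigma$ use a fixed control before time $1$. If $y$ is closer to $y_1$ than to $y_2$ in the uniform norm on $[0,1]$, it then uses $v_+$ on $[1,1+\theta)$ and $v_-$ afterwards. Otherwise it uses $v_-$ first and $v_+$ afterwards. For motions of $\hat\sigma$ with $y$-components $y_1$ and $y_2$,
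$$\zeta(1+\theta)=\Delta\theta+O(\theta^2),\qquad \zeta(1+3\theta)=-\Delta\theta+O(\theta^2).$$
Fix $\theta>0$ so small that these numbers have opposite signs.

For any positional strategy, run two arbitrarily fine polygons from $x_0$ with common nodes and $y$-components $y_1,y_2$. If $\zeta$ vanishes at some time in $[1+\theta,1+3\theta]$, cut both there and continue them identically. In either case we obtain a pair with $\zeta(1+\theta)\zeta(1+3\theta)\ge0$. By Lemma 2, every element of $\widetilde{\mathbf V}$ contains such a pair. Hence none is contained in $\Phi(\hat\sigma)$, and Lemma 1 completes the proof. $\square$

**Remark.** Condition (M) cannot simply be dropped from Theorem 2. Take $\dim Z\ge2$ and the same strategy $\hat\sigma$, with $Dv_+\ne Dv_-$. Some element of $\widetilde{\mathbf V}$ lies in $\Phi(\hat\sigma)$. By Lemma 2 it contains motions with $y$-components $y_1$ and $y_2$. They meet at time $1$ and have no common continuation in it. For a general system without (M), Theorem 1 gives a lower bound for $W(c)$, and the description of the minimal elements of $\widetilde{\mathbf V}$ remains open.

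**References**

1. Khlopin D. V. On extension for infinite horizon game of pursuit-evasion. *Vestn. Udmurt. Univ. Mat. Mekh. Komp. Nauki*, 2011, no. 1; arXiv:1012.3579 (in Russian).
2. Krasovskii N. N., Subbotin A. I. *Positional Differential Games*. Nauka, 1974 (in Russian). See also *Game-Theoretical Control Problems*. Springer, 1988.
3. Subbotin A. I., Chentsov A. G. *Optimization of Guarantee in Control Problems*. Nauka, 1981 (in Russian).
4. Serkov D. A. On non-improvability of full-memory strategies in problems of optimization of the guaranteed result. arXiv:1408.0919.
5. Bayraktar E., Gomoyunov M., Keller C. Viscosity and minimax solutions for path-dependent Hamilton–Jacobi equations in infinite dimensions and related differential games. arXiv:2509.16015.
6. Krasovskii A. N., Krasovskii N. N. *Control under Lack of Information*. Birkhäuser, 1995.
7. Clarke F. H., Ledyaev Yu. S., Subbotin A. I. The synthesis of universal feedback pursuit strategies in differential games. *SIAM J. Control Optim.* 35 (1997), 552–561.
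8. Kolpakova E. A. Construction of universal positional strategies in a differential game with non-fixed terminal time. *Vestn. Udmurt. Univ. Mat. Mekh. Komp. Nauki* 35 (2025), no. 4, 558–577 (in Russian).
9. Subbotina N. N. Universal optimal strategies in positional differential games. *Differ. Uravn.* 19 (1983), 1890–1896 (in Russian).
10. Ancona F., Bressan A. Patchy vector fields and asymptotic stabilization. *ESAIM Control Optim. Calc. Var.* 4 (1999), 445–471.
11. Bismut J.-M. An example of interaction between information and control: the transparency of a game. *IEEE Trans. Automat. Control* 18 (1973), 518–522.
12. Subbotin A. I. *Generalized Solutions of First-Order PDEs*. Birkhäuser, 1995.
13. Petrov N. N. On the Bellman function for the time-optimal process problem. *J. Appl. Math. Mech.* 34 (1970), 785–791.

Mathematics Subject Classification: 49N70, 49N35, 91A23.
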